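\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\def\Pb{{\bf P}}
\def\Eb{{\bf E}}
\def\cF{{\cal F}}
\def\cC{{\cal C}}
\def\G{\mathbb{G}}
\def\I{\mathbb{I}}
\def\eps{\varepsilon}
\def\toD{\stackrel{\cal D}{\rightarrow}}
\def\done{\hfill$\Box$\medskip}
\newcommand{\stat}[2]{\medskip\noindent\textbf{#1} {\itshape #2}\medskip}
\newcommand{\prf}[1]{\medskip\noindent\textit{#1.}}
\numberwithin{equation}{section}

\begin{document}
\title{Sup-functionals of weighted empirical processes\\ beyond Donsker classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The goodness-of-fit tests of Stepanova and Pavlenko rest on a theorem of M. Cs\"org\H{o}, S. Cs\"org\H{o}, Horv\'ath, and Mason, in which the supremum of a weighted empirical process on the line converges in distribution although the process has no tight limit. We ask over which other index sets this happens. For a class of functions with a finite uniform entropy integral and a bounded Gaussian process, the empirical supremum is shown to converge to the Gaussian one if and only if the envelope satisfies $t^2P(F>t)\to0$. No sample continuity is needed, and the entropy condition is sharp. The same argument extends Alexander's characterization of the central limit theorem from VC-subgraph classes to all such classes. For a VC class of sets, we prove that every weight with a finite Gaussian supremum yields this limit exactly when the sets of probability at most $u$ cover probability $O(u)$. The iterated-logarithm weight yields it exactly when they cover probability $o(u\log\log(1/u))$.
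\end{abstract}

\section{Introduction}

A weighted Kolmogorov--Smirnov test becomes more sensitive in the tails as its weight function is made smaller there. The weights for which the Gaussian counterpart of the statistic stays finite are the \textit{Erd\H{o}s--Feller--Kolmogorov--Petrovski (EFKP) upper-class functions}. For the smallest of them the weighted empirical process has no tight limit, so the usual continuous mapping argument is unavailable. M. Cs\"org\H{o}, S. Cs\"org\H{o}, Horv\'ath, and Mason \cite{CsCsHM} proved that the supremum converges nevertheless. Stepanova and Pavlenko \cite{SP} built a family of tests on this theorem and gave the family a second parameter, the interval over which the supremum is taken.

In this paper, we let that parameter be a class of sets, or of functions, on an arbitrary sample space, and ask when the supremum keeps its Gaussian limit. We have not found this question in the literature.

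In Section 2, we define the statistics and review earlier work. In Section 3, we give a necessary and sufficient condition for convergence over classes with a finite uniform entropy integral (Theorem 3.1), and show that the entropy condition is sharp. In Section 4, we determine the Vapnik--Chervonenkis (VC) classes of sets for which every upper-class weight works, and those for which the weight recommended in \cite{SP} works. We also give a weight that works for all VC classes. Section 5 comments on the method and its sources. The proofs are in Section 6, and Section 7 concludes.

We write $Pf=\int f\,dP$ and $\|z\|_{\cF}=\sup_{f\in\cF}|z(f)|$. The indicator of a set $A$ is $\I_A$, and $\toD$ denotes convergence in distribution. The least number of closed $L^2(Q)$-balls of radius $\eps$ that cover $\cF$ is $N(\eps,\cF,Q)$. The letter $K$ stands for a constant that may change from line to line and is absolute unless we say otherwise. All index classes are taken countable, which removes questions of measurability.

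\section{Statement of the problem and motivation}

\subsection{Class of test statistics}

Let $X_1,X_2,\ldots$ be iid observations with values in a measurable space, and let $\mathbb{P}_n$ be the empirical measure of the first $n$ of them. The null hypothesis is that their law is a given $P$, and we work under this hypothesis. Put $\G_n=\sqrt n(\mathbb{P}_n-P)$, and let $\G$ be the centered Gaussian process with the same covariance. For a class $\cC$ of sets with $0<P(C)<1$ and a weight $w:\cC\to(0,\infty)$, consider
\[
T_n(w,\cC)=\sup_{C\in\cC}\frac{|\G_n(C)|}{w(C)},\qquad T(w,\cC)=\sup_{C\in\cC}\frac{|\G(C)|}{w(C)}.
\]

\noindent\textbf{Definition 1}: The weight $w$ is \textit{upper-class} if $T(w,\cC)<\infty$ almost surely.

\medskip
In \cite{SP} the sets are half-lines, $w(C)=q(P(C))$, and the recommended choice of $q$ is
\begin{equation}\label{q0}
q_0(u)=\sqrt{u(1-u)\log\log\big(1/(u(1-u))\big)}.
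\end{equation}
We have $T_n(w,\cC)=\|\G_n\|_{\cF}$ for the class $\cF$ of the functions
\begin{equation}\label{fC}
f_C=(\I_C-P(C))/w(C),\qquad C\in\cC.
\end{equation}
We therefore study general classes $\cF\subset L^2(P)$, calling $\cF$ \textit{centered} if $Pf=0$ for all $f\in\cF$.

\medskip
\noindent\textbf{Definition 2}: An \textit{envelope} of $\cF$ is a measurable $[0,\infty]$-valued function $F\ge\sup_{f\in\cF}|f|$. It is \textit{minimal} if equality holds. We set
\[
\tau(F)=\limsup_{t\to\infty}\,t^2P(F>t).
\]

\noindent\textbf{Definition 3}: The pair $(\cF,F)$ satisfies \textit{condition} (E) if there is a nonincreasing function $H:(0,1]\to[1,\infty)$ with $J=\int_0^1\sqrt{H(\eps)}\,d\eps<\infty$ such that
\[
\log N(\eps t,\cF,Q)\le H(\eps)
\]
for all $0<\eps\le1$, all $t\ge1$, and all finitely supported probability measures $Q$ on $\{F\le t\}$.

\medskip
Condition (E) follows from the Koltchinskii--Pollard uniform entropy condition, which requires $\log N(\eps\|F\|_{L^2(Q)},\cF,Q)\le H(\eps)$ for all finitely supported $Q$. It holds, with any envelope, for VC-subgraph and VC-major classes (see Section 2.6 of \cite{VW}). It also holds for the class (\ref{fC}) whenever $\cC$ is a VC class, whatever the weight. Indeed, on $\{F\le t\}$ the function $f_C/t$ has the form $\alpha\I_C+\beta(1-\I_C)$ with $|\alpha|,|\beta|\le1$, and such functions have polynomial covering numbers.

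\subsection{Connection to the central limit theorem}

A class $\cF$ is \textit{pregaussian} if $\G$ is a tight random element of $\ell^\infty(\cF)$, and \textit{Donsker} if in addition $\G_n$ converges weakly to $\G$ there. The two results closest to ours are as follows. In the first, $B$ is a Brownian bridge.

\stat{Fact 1 (Theorem 4.2.3 in \cite{CsCsHM}).}{Let $P$ be uniform on $(0,1)$. Let $q$ be bounded away from zero on compact subintervals, nondecreasing near $0$, and nonincreasing near $1$. Then $\sup_u|\G_n((0,u])|/q(u)$ has a nondegenerate limit law exactly when $\sup_u|B(u)|/q(u)$ is almost surely finite, and the limit is the law of this supremum.}

\stat{Fact 2 (Alexander \cite{A1}).}{A VC-subgraph class that is bounded in $L^2(P)$ and has minimal envelope $F$ is Donsker if and only if it is pregaussian and $\tau(F)=0$.}

Fact 1 is not a case of Fact 2. For $q=q_0$, the functions (\ref{fC}) tend to zero in $L^2(P)$ as $u\to0$, while $\limsup_{u\to0}|B(u)|/q_0(u)=\sqrt2$ almost surely. So the class is not pregaussian, and the central limit theorems of \cite{A1,A2,AGOZ,Ein,vdV} do not apply. Its envelope has $PF^2=\infty$, whereas the approximation of suprema in \cite{CCK} uses a third moment. The limit theorems without tightness that we know of, such as \cite{CsCsHM,CNS,DW,KM}, concern particular index sets such as half-lines and intervals.

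\subsection{Motivation}

In a central limit theorem, the oscillation of $\G_n$ over small balls has to vanish, and bounds that lose a constant factor are good enough. If $\G$ is bounded but discontinuous, the oscillation does not vanish and contributes to the limit law. One then has to show that it is no larger for $\G_n$ than for $\G$, with constant one.

This can fail in natural problems. K\"ohne and Mies \cite{KM} showed that the critical H\"older norm of a sub-Gaussian random walk has the Brownian limit above a threshold, and in general not below it. We shall see that, under condition (E) with $\tau(F)=0$, there is no such threshold.

\section{Asymptotic distribution theory under the null hypothesis}

\subsection{Limit distributions of sup-functionals}

Our main tool is a comparison with leading constant one, whose error is governed by the tail of the envelope.

\stat{Proposition 3.1.}{Let $\cF\subset L^2(P)$ be centered, and let $F$ be an envelope such that {\rm(E)} holds. Then
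\[
\limsup_{n\to\infty}\Eb\sup_{f\in\cF}\G_nf\le\Eb\sup_{f\in\cF}\G f+KJ\sqrt{\tau(F)}.
\]}

It leads to the main result of the paper.

\stat{Theorem 3.1.}{Let $\cF\subset L^2(P)$ be centered, let $F$ be its minimal envelope, and assume {\rm(E)}.
\begin{enumerate}
\item[{\rm(i)}] $\|\G_n\|_{\cF}=O_P(1)$ if and only if $\|\G\|_{\cF}<\infty$ almost surely and $\tau(F)<\infty$.
\item[{\rm(ii)}] Suppose that $\|\G\|_{\cF}<\infty$ almost surely. Then
\[
\|\G_n\|_{\cF}\toD\|\G\|_{\cF}\quad\mbox{if and only if}\quad\tau(F)=0.
\]
In that case the one-sided and two-sided suprema over every subclass of $\cF$ converge in distribution to their Gaussian counterparts, and their expectations converge too.
\item[{\rm(iii)}] $\cF$ is Donsker if and only if it is pregaussian and $\tau(F)=0$.
\end{enumerate}}

Part (ii) answers our question. Part (iii) extends Fact 2 to every class that satisfies the Koltchinskii--Pollard condition with its minimal envelope, and to every VC-major class.

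\medskip
\noindent\textit{Remark 3.1.} Centering may be replaced by $c=\sup_f|Pf|<\infty$. Subtracting the means changes the minimal envelope by at most $c$. This leaves $\tau(F)$ unchanged and preserves (E), with $H(\eps)$ replaced by $H(\eps/(2+2c))+\log(1+2c/\eps)$.

\subsection{Sharpness of the entropy condition}

The requirement $J<\infty$ cannot be relaxed in any of the three parts of Theorem 3.1.

\stat{Proposition 3.2.}{Let $H:(0,1]\to[1,\infty)$ be nonincreasing, with $H(\eps/2)\ge2H(\eps)$ and $\int_0^1\sqrt{H(\eps)}\,d\eps=\infty$. There exist $P$ and a centered pregaussian class $\cF$, with minimal envelope $F$, such that $\tau(F)=0$ and
\[
\log N(\eps\|F\|_{L^2(Q)},\cF,Q)\le KH(\eps),\qquad0<\eps\le1,
\]
for all finitely supported $Q$, but $\|\G_n\|_{\cF}$ is not bounded in probability.}

The proposition applies, for instance, to $H(\eps)=4\eps^{-2}\log^{-2}(e^2/\eps)$.

\section{Weighted tests indexed by a VC class of sets}

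In this section $\cC$ is a VC class. Fact 1 has no condition on the envelope, and we now identify the property of half-lines that accounts for this. Let $C^\circ=C$ if $P(C)\le1/2$, and let $C^\circ$ be the complement of $C$ otherwise. Put
\[
a(u)=P\Big(\bigcup\{C^\circ:\ C\in\cC,\ P(C^\circ)\le u\}\Big),\qquad0<u\le1/2.
\]
The ratio $a(u)/u$ is a form of Alexander's capacity function \cite{A2}. All asymptotic relations for $a(u)$ refer to $u\to0$.

\stat{Theorem 4.1.}{The following statements are equivalent.
\begin{enumerate}
\item[{\rm(a)}] $a(u)=O(u)$.
\item[{\rm(b)}] $T_n(w,\cC)\toD T(w,\cC)$ for every upper-class weight $w$.
\item[{\rm(c)}] $T_n(w,\cC)=O_P(1)$ for every upper-class weight of the form $w(C)=q(P(C^\circ))$ with $q$ nondecreasing.
\end{enumerate}}

For half-lines $a(u)\le2u$, so (b) holds with no monotonicity or symmetry of the weight. For the particular weight (\ref{q0}), slightly less than (a) is needed.

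\stat{Theorem 4.2.}{Let $w(C)=q_0(P(C))$.
\begin{enumerate}
\item[{\rm(i)}] If $a(u)=O(u\log^r(1/u))$ for some $r>0$, then $w$ is upper-class.
\item[{\rm(ii)}] $T_n(w,\cC)=O_P(1)$ if and only if $a(u)=O(u\log\log(1/u))$.
\item[{\rm(iii)}] $w$ is upper-class and $T_n(w,\cC)\toD T(w,\cC)$ if and only if $a(u)=o(u\log\log(1/u))$.
\end{enumerate}}

When this condition fails, the weight can be repaired without introducing a tuning parameter.

\stat{Theorem 4.3.}{Let $\ell(s)=\sqrt{s\log\log(e^e/s)}$ and $w(C)=\ell\big(a(P(C^\circ))\big)$. For every VC class $\cC$ and every $P$, the weight $w$ is upper-class and $T_n(w,\cC)\toD T(w,\cC)$.}

In the two examples below, the sets have rational parameters.

\medskip
\noindent\textit{Example 4.1.} Let $\cC$ consist of the orthants $(-\infty,x]$ in $\mathbb{R}^d$, and let $P$ have a continuous distribution function $F_0$. With $\kappa(u)=\Pb(F_0(X_1)\le u)$, the Kendall distribution function, we have $\kappa(u-)\le a(u)\le\kappa(u)+du$, where the last term accounts for complements. So the multivariate statistic with weight $q_0$ has the Gaussian limit if and only if $\kappa(u)=o(u\log\log(1/u))$.

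For the bivariate Clayton copula with parameter $\theta>0$, one has $\kappa(u)=u+u(1-u^\theta)/\theta$ (see \cite{GR}), and every upper-class weight works. For independent coordinates, $\kappa(u)$ is of order $u\log^{d-1}(1/u)$. If $d\ge2$, the Gaussian supremum with weight $q_0$ is then finite, but the statistic is not even bounded in probability.

\medskip
\noindent\textit{Example 4.2.} Let $\cC$ consist of half-spaces in $\mathbb{R}^d$, $d\ge2$, and let $P$ have a positive spherically symmetric density. Then $a(u)$ is the probability outside the centered ball whose tangent half-spaces have probability $u$. For a multivariate $t$ law this is $O(u)$, and every upper-class weight works. For the normal law it is of order $u\log^{(d-1)/2}(1/u)$, and $q_0$ fails.

\medskip
Both classes contain a nested family of sets whose probabilities are dense in $(0,1)$. With the weight $q_0$ they are therefore not pregaussian, and the limits for the Clayton and $t$ laws hold without a central limit theorem.

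\section{Further remarks and comments}

To prove Proposition 3.1, we split the sample space into layers on which $F$ is of order $2^j$, and replace the Poissonized empirical process by a Gaussian one, layer by layer. The usual entropy bound for the $j$th layer is of order $J\,2^jP(F>2^{j-1})^{1/2}$, which need not be summable. Lemma 6.3 shows that the cost of the replacement comes mainly from those scales $\eps$ at which $H(\eps)$ is comparable to the expected number of observations in the layer. As a result, each scale is charged a bounded total amount over all layers, and the entropy integral is paid only once.

Several ingredients come from earlier work. Partitions of the sample space are used for Donsker theorems in \cite{vdV}. Lemma 6.1 is a weak relative of the $L^\infty$ entropy bound of Rudelson and Vershynin \cite{RV}. We prove it by the minimax argument of Moran and Yehudayoff \cite{MY}, with medians as in \cite{HKS}. Lemma 6.2 uses classical double sampling. Smoothing a maximum by a log-sum-exp function in order to compare it with a Gaussian maximum is the method of \cite{Ch,CCK}. We nest such functions along a chaining tree, with one temperature per level, as in the recursions familiar from spin glass theory.

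Unlike on the line, the limit laws here generally depend on $P$, which the null hypothesis specifies. We make no claim about rates of convergence, and we do not describe the possible limits when $0<\tau(F)<\infty$.

\section{Proofs}

We use the following standard results. A class of sets of VC dimension at most $s$, $s\ge1$, satisfies
\begin{equation}\label{VC}
\log N(\eps,\cC,Q)\le Ks\log(e/\eps),\qquad0<\eps\le1,
\end{equation}
for all $Q$ (Theorem 2.6.4 in \cite{VW}). If a centered Gaussian process is almost surely bounded, then its supremum has all moments and its index set is totally bounded in the intrinsic metric. For these facts, and for the inequalities of Dudley, Borell, and L\'evy, see \cite{LT}.

We begin with three lemmas. In them $\cF$ is finite, $P$ is any probability measure, and $\Pi$ is a Poisson process with intensity $mP$. In the first two, $\delta>0$ and $v\ge1$ are such that
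\begin{equation}\label{one}
\log N(\delta,\cF,Q)\le v\quad\mbox{for all finitely supported }Q.
\end{equation}

\stat{Lemma 6.1.}{Assume {\rm(\ref{one})}. For any points $x_1,\ldots,x_M$ there is a set $V\subset\mathbb{R}^M$ with $\log|V|\le Kv\log^2(e+M/v)$ and the following property. For each $f\in\cF$, some $y^f\in V$ satisfies $|f(x_i)-y^f_i|\le48\delta$ for all but at most $v$ indices $i$.}

\prf{Proof} Regard the functions as defined on $\{1,\ldots,M\}$, and let $s=\lceil1024v\rceil$. For each multiset $S$ of $s$ indices, with empirical measure $Q_S$, choose a $2\delta$-net of $\cF$ in $L^2(Q_S)$ consisting of at most $e^v$ members of $\cF$. Let $\cal N$ be the union of these nets. Then
\[
\log|{\cal N}|\le v+\log\binom{M+s}{s}\le Kv\log(e+M/v).
\]

Fix a probability measure $Q$ on the indices, and draw $S$ as an iid sample from $Q$. Put $\chi_{f,g}=\min\{1,|f-g|/(48\delta)\}$ for $f,g\in\cF$. In $L^2(Q_S)$, these functions have a $1/24$-net of at most $e^{2v}$ functions with values in $[0,1]$. Symmetrization and the maximal inequality for Rademacher sums give
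\[
\Eb\max_{f,g}(Q-Q_S)\chi_{f,g}\le2\Big(\frac1{24}+\sqrt{4v/s}\Big)\le\frac5{24}.
\]
Choose $S$ for which the maximum is at most $5/24$. For each $f$, some $g\in\cal N$ has $Q_S\chi_{f,g}\le1/24$, and hence $Q(|f-g|>48\delta)\le Q\chi_{f,g}\le1/4$.

Now fix $f$. Since $Q$ was arbitrary, the minimax theorem gives a law for a random $g\in\cal N$ under which $\Pb(|f(x_i)-g(x_i)|>48\delta)\le1/4$ for every $i$. Take $R$ independent copies of $g$, where $R$ is the least odd integer not below $8\log(e+M/v)$. By Hoeffding's inequality, their pointwise median misses $f(x_i)$ by more than $48\delta$ with probability at most $e^{-R/8}\le v/M$. So some realization misses at no more than $v$ indices. Let $V$ be the set of all pointwise medians of $R$-tuples from $\cal N$. \done

\stat{Lemma 6.2.}{Assume {\rm(\ref{one})} and $m\ge v$. Let $h=K_1v\log^2(em/v)$, with a suitable absolute constant $K_1\ge1$. There is a map $\pi:\cF\to\cF$ such that the sets $D_f=\{|f-\pi f|>192\delta\}$ satisfy
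\[
\log|\pi\cF|\le h,\qquad\max_fP(D_f)\le(v/m)^2,\qquad\Eb\max_f\Pi(D_f)\le h.
\]}

\prf{Proof} Put $p=(v/m)^2$. Let $\cF_0$ be a maximal subset of $\cF$ in which $P(|f-g|>96\delta)>p$ for all $f\ne g$. By maximality, we can choose $\pi f\in\cF_0$ so that $A_f=\{|f-\pi f|>96\delta\}$ has probability at most $p$. Since $D_f\subset A_f$, the second bound holds.

Let $L=\max\{v,\log|\cF_0|\}$, and draw $M=\lceil16L/p\rceil$ points from $P$. By Chernoff's bound, a given pair from $\cF_0$ differs by more than $96\delta$ at more than $Mp/2>2v$ of the points, except with probability at most $e^{-Mp/8}\le e^{-2L}$. There are fewer than $e^{2L}$ pairs, so some sample works for all of them. For that sample, the vectors $y^f$, $f\in\cF_0$, of Lemma 6.1 are distinct. Hence $z=L/v$ satisfies
\[
z\le K\log^2(20z/p)\le z/2+K\log^2(e/p),
\]
which gives $\log|\cF_0|\le Kv\log^2(em/v)$.

For the last bound, let $\Pi'$ be an independent copy of $\Pi$. As $\Eb\Pi'(A_f)\le mp\le v$, Jensen's inequality gives
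\[
\Eb\max_f\Pi(D_f)\le3v+\Eb\max_f\big(\Pi(D_f)-3\Pi'(A_f)\big).
\]
Condition on the points $x_1,\ldots,x_M$ of $\Pi+\Pi'$, where now $M$ is Poisson with mean $2m$. Let $\xi_i=1$ if the $i$th point belongs to $\Pi$, and $\xi_i=-3$ otherwise. The $\xi_i$ are conditionally independent, with $\Eb e^{\xi_i/2}=(e^{1/2}+e^{-3/2})/2<1$.

Apply Lemma 6.1 to these points, and put $S_f=\{i:|y_i^f-\pi f(x_i)|>144\delta\}$. For all but at most $v$ indices, $x_i\in D_f$ implies $i\in S_f$, which in turn implies $x_i\in A_f$. Therefore
\[
\Pi(D_f)-3\Pi'(A_f)\le4v+\sum_{i\in S_f}\xi_i.
\]
There are at most $|V||\cF_0|$ sets $S_f$. By the exponential moment bound, the largest of the sums has conditional expectation at most $2\log(|V||\cF_0|)$. Finally, $\Eb\log^2(e+M/v)\le\log^2(e+2m/v)$ by concavity. \done

For $H$ as in Definition 3 and $l\ge0$, put
\[
v_l=\sum_{i=0}^l2^{l-i}H(2^{-i}),\qquad c_l=2^{-l}\sqrt{v_l},\qquad\omega(s)=\min(s,1/s)^{1/7}.
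\]
Then $v_l\ge H(2^{-l})$ and $v_{l+1}\ge2v_l$. By subadditivity of the square root,
\begin{equation}\label{cl}
\sum_{l\ge0}c_l\le K\sum_{i\ge0}2^{-i}\sqrt{H(2^{-i})}\le KJ.
\end{equation}
Write $Z_mf=m^{-1/2}(\Pi f-mPf)$, and let $W$ be the centered Gaussian process with $\Eb(Wf\,Wg)=P(fg)$.

\stat{Lemma 6.3.}{Suppose that $|f|\le1$ for all $f\in\cF$, and that $\log N(\eps,\cF,Q)\le H(\eps)$ for $0<\eps\le1$ and all finitely supported $Q$. For every $m>0$ and every $b:\cF\to\mathbb{R}$,
\[
\Eb\max_f\big(Z_mf+b(f)\big)\le\Eb\max_f\big(Wf+b(f)\big)+K\Delta,\qquad\Delta=\sum_{l\ge0}c_l\,\omega(m/v_l).
\]}

\prf{Proof} If $m<v_0$, then $\Eb\|Z_m\|_{\cF}\le2\sqrt m\le2\Delta$, while the Gaussian expectation is at least $\max b$. So assume $m\ge v_0$, and let $k$ be the largest index with $v_k\le m$. For $0\le l\le k$, apply Lemma 6.2 with $\delta=2^{-l}$ and $v=v_l$ to obtain $\pi_l$, $D_{l,f}$, and $h_l$. Set
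\[
d_l=192\cdot2^{-l},\qquad\theta_l=v_l^{1/3}m^{1/6}.
\]
We have $\sqrt m\,d_k=384\,c_{k+1}(m/v_{k+1})^{1/2}$ and $d_lh_l/\theta_l=Kc_l(v_l/m)^{1/6}\log^2(em/v_l)$. Also $\theta_l\le\sqrt m$ and $\theta_l^2/\sqrt m=v_l/\theta_l\le h_l/\theta_l$. Hence
\begin{equation}\label{err}
\sqrt m\,d_k+\sum_{l=0}^kd_l\Big(\frac{h_l}{\theta_l}+\frac{h_l}{\sqrt m}+\frac{\theta_l^2}{\sqrt m}\Big)\le K\Delta.
\end{equation}

\textbf{Step 1: a chain with bounded links.} Put $g_{-1,f}=0$ and
\[
g_{l,f}=g_{l-1,f}+[\pi_lf-g_{l-1,f}]_{3d_l},\qquad0\le l\le k,
\]
where $[\,\cdot\,]_c$ denotes pointwise truncation to $[-c,c]$. The function $g_{l,f}$ depends on $f$ only through $(\pi_0f,\ldots,\pi_lf)$. Write $g_f=g_{k,f}$, and note that $|g_f-g_{l-1,f}|\le6d_l$.

By induction, $g_{l,f}=\pi_lf$ outside $D_{0,f}\cup\dots\cup D_{l,f}$. If $l$ is the first index with $x\in D_{l,f}$, then $|f-g_{l-1,f}|\le2d_l$ at $x$. Thus
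\begin{equation}\label{rem}
|f-g_f|\le d_k+8\sum_{l=0}^kd_l\,\I_{D_{l,f}}.
\end{equation}
Since $|Z_mg|\le m^{-1/2}(\Pi+mP)|g|$, Lemma 6.2 and (\ref{err}) give
\begin{equation}\label{r1}
\Eb\max_{f\in\cF}Z_m(f-g_f)\le K\Delta.
\end{equation}

Among the functions with a given value of $(\pi_0f,\ldots,\pi_kf)$, keep one that maximizes $b$, and call the resulting class $\cF^*$. The maximum of $Z_mg_f+b(f)$ over $\cF$ is attained in $\cF^*$. As $h_l\le K\sqrt{v_lm}$, we have $\log|\cF^*|\le\sum_lh_l\le Km$. By (\ref{rem}), $\|f-g_f\|_{L^2(P)}\le d_k+8\sum_ld_lv_l/m$. The Gaussian maximal inequality and (\ref{err}) now give
\begin{equation}\label{r2}
\Eb\max_{f\in\cF^*}W(g_f-f)\le K\Delta.
\end{equation}
By (\ref{r1}) and (\ref{r2}), it remains to prove that
\begin{equation}\label{goal}
\Eb\max_{f\in\cF^*}\big(Z_mg_f+b(f)\big)\le\Eb\max_{f\in\cF^*}\big(Wg_f+b(f)\big)+K\Delta.
\end{equation}

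\textbf{Step 2: smoothing the maximum.} Form a tree whose nodes at level $l$ are the classes of $\cF^*$ with a common value of $(\pi_0f,\ldots,\pi_lf)$. The root is $\cF^*$, at level $-1$, and the leaves are singletons. Let $\beta_l=\theta_l/d_l$. For $z\in\mathbb{R}^{\cF^*}$, put $\Psi_{\{f\}}(z)=z_f+b(f)$ at the leaves. For a node $\nu$ at level $l-1$, put
\[
\Psi_\nu(z)=\beta_l^{-1}\log\sum_{\mu}\exp\big(\beta_l\Psi_\mu(z)\big),
\]
where $\mu$ runs over the children of $\nu$. There are at most $e^{h_l}$ children, so the function $\Psi$ at the root satisfies
\begin{equation}\label{soft}
0\le\Psi(z)-\max_{f\in\cF^*}\big(z_f+b(f)\big)\le\sum_lh_l/\beta_l\le K\Delta.
\end{equation}

Fix $z$ and a sample point $x$. Let $y(x)=(g_f(x))_{f\in\cF^*}$ and $\psi_\nu(s)=\Psi_\nu(z+sy(x))$. Let $\langle\cdot\rangle$ denote the average over the children $\mu$ of $\nu$ with weights proportional to $\exp(\beta_l\psi_\mu)$, and put $\zeta_\mu=\psi'_\mu-\langle\psi'\rangle$. Differentiation gives
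\begin{gather*}
\psi_\nu'=\langle\psi'\rangle,\qquad\psi_\nu''=\langle\psi''\rangle+\beta_l\langle\zeta^2\rangle,\\
\psi_\nu'''=\langle\psi'''\rangle+3\beta_l\langle\zeta\psi''\rangle+\beta_l^2\langle\zeta^3\rangle.
\end{gather*}
By the first identity, each $\psi_\mu'$ is a convex combination of values $g_f(x)$ with $f\in\nu$. These lie within $6d_l$ of the common value $g_{l-1,f}(x)$, so $|\zeta_\mu|\le12d_l$. Induction from the leaves, using the second identity, gives $0\le\psi_\nu''\le144\sum_{j\ge l}\theta_jd_j$. The third identity then gives, at the root,
\begin{equation}\label{third}
|\psi'''|\le K\sum_l\theta_l\sum_{j\ge l}\theta_jd_j\le K\sum_j\theta_j^2d_j\le K\sqrt m\,\Delta.
\end{equation}
Here we used $\theta_{l+1}\ge2^{1/3}\theta_l$ and (\ref{err}).

\textbf{Step 3: interpolation.} Let $X$ have law $P$. Let $Y_t$ be the compensated compound Poisson process with rate $m$ and jumps distributed as $y(X)/\sqrt m$. Let $Y'_t$ be an independent Brownian motion with covariance matrix $\Eb\,y(X)y(X)^{\top}$ at time one. Then $Y_1$ and $Y'_1$ have the laws of $(Z_mg_f)$ and $(Wg_f)$. The function $\Psi$ has bounded derivatives of orders one to three. Subtracting the generators of the two processes, we obtain
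\[
\frac{d}{dt}\Eb\Psi(Y_t+Y'_{1-t})=m\,\Eb\int\Big(\psi(m^{-1/2})-\psi(0)-\frac{\psi'(0)}{\sqrt m}-\frac{\psi''(0)}{2m}\Big)dP(x),
\]
where $\psi(s)=\Psi(Y_t+Y'_{1-t}+sy(x))$. By Taylor's formula and (\ref{third}), this is at most $K\Delta$. Integrating over $[0,1]$ and using (\ref{soft}) proves (\ref{goal}). \done

\prf{Proof of Proposition 3.1} We may assume $\tau(F)<\infty$, so that $F$ is finite $P$-almost everywhere. Put $E_0=\{F\le1\}$, $E_j=\{2^{j-1}<F\le2^j\}$ for $j\ge1$, and $\eta_j=2^j\sqrt{P(E_j)}$. Layers of probability zero are discarded. The sequence $\eta_j$ is bounded, and $\limsup_j\eta_j\le2\sqrt{\tau(F)}$.

Fix $\lambda>0$ and a finite subclass of $\cF$. The processes $f\mapsto Z_\lambda(f\I_{E_j})$ are independent. The $j$th has the law of $\eta_jZ_{m_j}(2^{-j}f)$, computed for the measure $P(\cdot\mid E_j)$ and $m_j=\lambda\eta_j^24^{-j}$. The processes $W(f\I_{E_j})$, which we take independent of $\Pi$, are also independent and scale in the same way. By (E), Lemma 6.3 applies to the functions $2^{-j}f$ on $E_j$.

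In a sum over finitely many layers, replace the Poisson terms by Gaussian ones, one at a time. At each step, condition on the other layers and let $b$ be their sum divided by $\eta_j$. Then let the number of layers tend to infinity, using convergence in $L^2$, and let the subclass increase to $\cF$, using monotone convergence. Since $\cF$ is centered, $W$ has the law of $\G$, and we get
\begin{equation}\label{layers}
\Eb\sup_fZ_\lambda f\le\Eb\sup_f\G f+K\sum_{l\ge0}c_l\,\Lambda(\lambda/v_l),\qquad\Lambda(s)=\sum_{j\ge0}\eta_j\,\omega(s\eta_j^24^{-j}).
\end{equation}

For each $c>0$, the function $\eta\mapsto\eta\,\omega(c\eta^2)$ is increasing, and $\sum_j\omega(c4^{-j})\le K$. So the terms of $\Lambda(s)$ with $j\ge j_0$ add up to at most $K\sup_{j\ge j_0}\eta_j$, for all $s$ and $j_0$. Each single term tends to zero as $s\to\infty$. Hence $\Lambda$ is bounded and $\limsup_{s\to\infty}\Lambda(s)\le K\sqrt{\tau(F)}$. By (\ref{cl}) and Fatou's lemma, the error term in (\ref{layers}) has upper limit at most $KJ\sqrt{\tau(F)}$ as $\lambda\to\infty$.

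Finally, by Jensen's inequality, $\phi(n)=\Eb\sup_f\sum_{i\le n}f(X_i)$ is nonnegative and nondecreasing. If $M$ is Poisson with mean $\lambda=n+n^{2/3}$, then
\[
\phi(n)\Pb(M\ge n)\le\Eb\phi(M)=\sqrt\lambda\,\Eb\sup_fZ_\lambda f.
\]
Since $\Pb(M\ge n)\to1$ and $\lambda/n\to1$, the proposition follows. \done

\prf{Proof of Theorem 3.1} \textbf{Sufficiency.} Condition (E), with the same $F$, passes to $\cF\cup(-\cF)$ and to its subclasses. So sufficiency in (i) follows from Proposition 3.1.

For (ii), let $\{f_1,f_2,\ldots\}$ be any subclass of $\cF\cup(-\cF)$. Put $M_n=\sup_i\G_nf_i$ and $M_{n,k}=\max_{i\le k}\G_nf_i$. For fixed $k$, we have $M_{n,k}\toD\max_{i\le k}\G f_i$, and the expectations converge because $M_{n,k}$ is bounded in $L^2$. If $\tau(F)=0$, Proposition 3.1 gives
\[
\limsup_{n\to\infty}\Eb(M_n-M_{n,k})\le\Eb\sup_i\G f_i-\Eb\max_{i\le k}\G f_i.
\]
The right side tends to zero as $k\to\infty$, and $M_n-M_{n,k}\ge0$. Hence $M_n\toD\sup_i\G f_i$, and the expectations converge.

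For (iii), the class $\cF_\delta=\{(f-g)/2:\ f,g\in\cF,\ \|f-g\|_{L^2(P)}<\delta\}$ is symmetric and satisfies (E) with envelope $F$ and entropy bound $2H$. Thus $\limsup_n\Eb\|\G_n\|_{\cF_\delta}\le\Eb\|\G\|_{\cF_\delta}$. If $\cF$ is pregaussian, then it is totally bounded in $L^2(P)$, and the right side tends to zero with $\delta$. So $\G_n$ is asymptotically equicontinuous, and $\cF$ is Donsker.

\textbf{Necessity.} Suppose $\|\G_n\|_{\cF}=O_P(1)$. Convergence of finite-dimensional distributions gives $\|\G\|_{\cF}<\infty$ almost surely, and hence $\sigma=\sup_f\|f\|_{L^2(P)}<\infty$. Let $(X_i')$ be an independent copy of $(X_i)$, and put $U_i=\sup_f|f(X_i)-f(X_i')|$. If $F(X_i)>s+2\sigma$, then $|f(X_i)|>s+2\sigma$ for some $f$. Applying Chebyshev's inequality to $f(X_i')$ for this $f$, we find
\[
\Pb(U_i>s)\ge\tfrac12P(F>s+2\sigma).
\]
Put $\gamma_n(x)=\Pb(\|\G_n\|_{\cF}>x)$. L\'evy's inequality for the largest summand gives
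\[
1-\exp\Big(-\frac n2P(F>2x\sqrt n+2\sigma)\Big)\le\Pb\Big(\max_{i\le n}U_i>2x\sqrt n\Big)\le4\gamma_n(x).
\]
For any $x$ with $\limsup_n\gamma_n(x)<1/8$, it follows that
\[
\tau(F)\le64x^2\limsup_{n\to\infty}\gamma_n(x).
\]
This proves $\tau(F)<\infty$. If $\|\G_n\|_{\cF}\toD\|\G\|_{\cF}$, the right side is at most $64x^2\Pb(\|\G\|_{\cF}\ge x)$, which tends to zero as $x\to\infty$. This proves necessity in (ii), and therefore in (iii). \done

\prf{Proof of Proposition 3.2} Put $s_l=\lfloor H(2^{-l})\rfloor$ for $l\ge0$. Then $s_{l+1}\ge2s_l$ and $\sum_l2^{-l}\sqrt{s_l}=\infty$. Split the indices into consecutive finite blocks $I_1,I_2,\ldots$ with $\sum_{l\in I_r}2^{-l}\sqrt{s_l}\ge r^2$. For $l\in I_r$, let
\[
p_l=s_l/n_r,\qquad t_l=r^{-1}p_l^{-1/2}.
\]
Choose the integers $n_r$ to grow so fast that $\sum_lp_l\le1$ and every $t_l$ in a block is at least twice every $t_l$ in the preceding block. Take disjoint intervals $E_l\subset[0,1]$ of length $p_l$. For $l\in I_r$, divide $E_l$ into $k_r$ equal cells, where $k_r$ is chosen below.

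Let $P$ be uniform on $[0,1]\times\{-1,1\}$, with generic point $(x,\xi)$. The finite class $\cF_r$ consists of functions of two kinds:
\[
\xi\sum_{l\in I_r}2^{-l}t_l\,\I_{A_l}(x)\qquad\mbox{and}\qquad\xi\,t_l\,\I_A(x),\quad l\in I_r.
\]
Here $A_l$ is a union of at most $s_l$ cells of $E_l$, and $A$ is a single cell of $E_l$. The class $\cF=\bigcup_r\cF_r$ is centered. Its minimal envelope equals $t_l$ for $x\in E_l$ and vanishes elsewhere. Since $t_l^2p_l=r^{-2}$ and any two of the $t_l$ differ by a factor of at least $\sqrt2$, we have $\tau(F)=0$.

The Gaussian maximal inequality gives
\[
\Eb\|\G\|_{\cF_r}\le\sqrt{2\log(2k_r)/k_r}\,\sum_{l\in I_r}s_lt_l.
\]
Choose $k_r\ge rn_r^2$ so large that this is at most $2^{-r}$. Then $\G$ lies almost surely in the separable space $c_0(\cF)$, so $\cF$ is pregaussian.

To bound the entropy, fix $Q$ and let $2^{-L-1}<\eps\le2^{-L}$. In a function of the first kind, drop the terms with $l>L$. For $l\le L$ and $Q(E_l)>0$, approximate $\I_{A_l}$ within $\eps2^l$ in $L^2(Q(\cdot\mid E_l))$. The total error is at most $\eps\|F\|_{L^2(Q)}$. The sets $A_l$ form a class of VC dimension at most $s_l$. By (\ref{VC}), the logarithm of the number of approximants is at most
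\[
K\sum_{l\le L}s_l(L-l+2)\le Ks_L\le KH(\eps).
\]
Functions of the second kind have disjoint supports, so at most $\eps^{-2}$ of them have norm above $\eps\|F\|_{L^2(Q)}$. As $H(\eps)\ge2^L\ge1/(2\eps)$, the entropy bound follows.

Now take a sample of size $n_r$. For $l\in I_r$, the number $N_l$ of observations in $E_l\times\{1\}$ is binomial with mean $s_l/2$, so $\Pb(N_l<s_l/4)\le8/s_l$. With probability tending to one as $r\to\infty$, we therefore have $N_l\ge s_l/4$ for all $l\in I_r$, and no cell of this block holds two observations. On this event, form $A_l$ from $\min(N_l,s_l)$ cells that hold an observation with $\xi=1$. Then
\[
\|\G_{n_r}\|_{\cF}\ge\frac1{\sqrt{n_r}}\sum_{l\in I_r}2^{-l}t_l\frac{s_l}4=\frac1{4r}\sum_{l\in I_r}2^{-l}\sqrt{s_l}\ge\frac r4.
\]
Hence $\|\G_n\|_{\cF}$ is not bounded in probability. \done

In the remaining proofs, $F$ is the minimal envelope of the class (\ref{fC}), and $K$ may depend on $\cC$ and $P$. Suppose that the sets $C^\circ$, $C\in\cC'\subset\cC$, have probability at most $u$, and that their union has probability at most $\alpha$. Apply (\ref{VC}) to $P$ conditioned on the union. Dudley's entropy bound then gives
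\begin{equation}\label{slice}
\Eb\sup_{C\in\cC'}|\G(C)|\le K\int_0^{\sqrt u}\sqrt{\log(e+\alpha/\eps^2)}\,d\eps\le K\sqrt{u\log(e+\alpha/u)}.
\end{equation}

\prf{Proof of Theorem 4.1} Assume (a), and let $w$ be upper-class. Then $\{f_C\}$ is totally bounded in $L^2(P)$, hence uniformly square integrable. So
\[
u_t=\sup_CP(|f_C|>t)=o(t^{-2}),\qquad t\to\infty.
\]
Once $u_t<1/2$, each set $\{|f_C|>t\}$ is either empty or equal to $C^\circ$. With the convention $a(0)=0$, this gives $P(F>t)\le a(u_t)=o(t^{-2})$. Theorem 3.1 now yields (b). Clearly (b) implies (c).

Suppose that (a) fails. Choose $u_k<1/2$ with $\rho_k=a(u_k)/u_k\ge2^k$, and put $q_k=u_k^{1/2}\rho_k^{1/4}$. Since $\rho_k\le1/u_k$, both $u_k$ and $q_k\le u_k^{1/4}$ tend to zero, and we may assume that both are strictly decreasing. Let $q=q_k$ on $(u_{k+1},u_k]$ and $q=q_1$ on $(u_1,1/2]$. For $w(C)=q(P(C^\circ))$, inequality (\ref{slice}) gives
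\[
\Eb\,T(w,\cC)\le K/q_1+K\sum_k\rho_k^{-1/4}\sqrt{\log(e+\rho_k)}<\infty.
\]
On the other hand, $F>t_k=1/(2q_k)$ on every $C^\circ$ of probability at most $u_k$. Hence
\[
t_k^2P(F>t_k)\ge a(u_k)/(4q_k^2)=\sqrt{\rho_k}/4\to\infty.
\]
By Theorem 3.1(i), statement (c) fails. \done

\prf{Proof of Theorem 4.2} For $k\ge1$, let $\cC_k=\{C:2^{-k-1}<P(C^\circ)\le2^{-k}\}$, and let $S_k=\sup_{C\in\cC_k}|\G(C)|$. Put $b_k=\sqrt{2^{-k}\log(k+2)}$. Under the assumption of (i), inequality (\ref{slice}) gives $\Eb S_k\le Kb_k$. By Borell's inequality,
\begin{equation}\label{BC}
\Pb(S_k>\Eb S_k+2b_k)\le(k+2)^{-2}.
\end{equation}
So $\sup_kS_k/b_k<\infty$ almost surely, by the Borel--Cantelli lemma. Since $w\ge b_k/K$ on $\cC_k$, part (i) follows.

Put $\varphi(u)=(1-u)/q_0(u)$. The function $|f_C|$ equals $\varphi(P(C^\circ))$ on $C^\circ$, and it is bounded by an absolute constant elsewhere. The function $\varphi$ is continuous, strictly decreasing near zero, and tends to infinity at zero. For small $u$, therefore,
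\[
P(F>\varphi(u))\le a(u)\le P(F\ge\varphi(u)).
\]
This gives
\[
\tau(F)=\limsup_{u\to0}\frac{a(u)}{u\log\log(1/u)}.
\]
Parts (ii) and (iii) follow from part (i) and Theorem 3.1. \done

\prf{Proof of Theorem 4.3} Write $a_C=a(P(C^\circ))$, and note that $a_C\ge P(C^\circ)$. The unions that define $a(u)$ increase with $u$. Hence the sets $C^\circ$ with $a_C\le s$ have a union of probability at most $s$.

For $k\ge0$, let $\cC_k=\{C:2^{-k-1}<a_C\le2^{-k}\}$, and define $S_k$ and $b_k$ as above. Then $\Eb S_k\le K2^{-k/2}$ by (\ref{slice}), inequality (\ref{BC}) holds, and $w\ge b_k/K$ on $\cC_k$. So $w$ is upper-class.

The function $\ell$ is increasing on $(0,1]$, with $\ell(1)=1$. We have $|f_C|\le1/\ell(a_C)$ on $C^\circ$ and $|f_C|\le1$ elsewhere. For $t=1/\ell(s)$, it follows that $P(F>t)\le s$, that is,
\[
t^2P(F>t)\le1/\log\log(e^e/s).
\]
Thus $\tau(F)=0$, and Theorem 3.1(ii) applies. \done

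\section{Concluding remarks}

The convergence on which the tests of \cite{SP} rest is not special to the line. Under a sharp entropy condition, the envelope condition $t^2P(F>t)\to0$ gives convergence of suprema when the Gaussian process is bounded, and the central limit theorem when it is tight. What is special to half-lines is that the envelope condition comes for free, because their small sets have a small union. Among VC classes this happens exactly when $a(u)=O(u)$. For other classes, an upper-class weight may give a statistic that is unbounded in probability, and Theorem 4.3 supplies a weight for which the Gaussian limit always holds.

\end{document}
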